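# On the Price of Convergence to the Center of the Solution Set in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, primal-dual interior-point iterates can converge to the analytic center of the solution set while the duality gap converges linearly or faster. We show that in semidefinite programming these two properties can exclude each other. We exhibit a program of order ten, with no strictly complementary solution, whose central path ends at the center. On this program, consider feasible iterates generated by Nesterov–Todd or HKM directions, with arbitrary centering parameters and step-lengths in $[0,1]$, that remain in a fixed wide neighborhood of the path. If they converge to the center, then the gap does not converge R-linearly and the error is not $o(k^{-4})$. The exponent is exact: on every strictly feasible program, a suitable run approaches the end point of the central path with error $O(k^{-4})$. We also construct a weighted path that ends at the analytic center on every strictly feasible program, even when the central path does not. Following it gives R-linear convergence to the center and, eventually, the usual short-step rate for the gap.

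**Keywords:** Semidefinite programming, Primal-dual interior-point algorithms, Analytic center, Strict complementarity, Rate of convergence.

**Abbreviated Title:** On the Price of the Center

## 1 Introduction

Our subject is the semidefinite program

$$\text{minimize } Y_\circ\bullet X\quad\text{subject to } X\in X_\circ+\mathcal L,\ \ X\succeq0, \tag{1.1}$$

together with its dual in symmetric form,

$$\text{minimize } X_\circ\bullet Y\quad\text{subject to } Y\in Y_\circ+\mathcal L^\perp,\ \ Y\succeq0. \tag{1.2}$$

The matrices are real symmetric of order $n$ with a fixed block-diagonal pattern, $\mathcal L$ is a subspace, and $X\bullet Y=\operatorname{tr}XY$. We identify a pair $Z=(X,Y)$ with $\operatorname{diag}(X,Y)$ and use the Frobenius norm. The duality gap $g(Z)=X\bullet Y$ is an affine function on $\mathcal A=(X_\circ+\mathcal L)\times(Y_\circ+\mathcal L^\perp)$.

Throughout, $\mathcal A$ is assumed to contain a positive definite pair. Then $g$ grows at least linearly with $\|Z\|$ on the feasible set, and the solution set

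$$\mathcal S=\{Z\in\mathcal A: Z\succeq0,\ g(Z)=0\}$$

is nonempty and compact. All points in the relative interior of $\mathcal S$ have the same range $\mathcal R$. The (analytic) *center* of $\mathcal S$ is

$$Z^c=\arg\max\{\det(Z|_{\mathcal R}):Z\in\mathcal S\}. \tag{1.3}$$

The central path consists of the feasible pairs $Z(\mu)$ with $XY=\mu I$, $\mu>0$. As $\mu\to0$ it converges to a solution $Z^*$. If a strictly complementary solution exists, then $Z^*=Z^c$; see Luo, Sturm and Zhang [8]. Halická, de Klerk and Roos [7] showed that otherwise the two points may differ.

The standard feasible primal-dual methods fit the following scheme.

**Algorithm 1 (Generic Primal-Dual Algorithm)**

*Start from a strictly feasible $Z^0$. At the iterate $Z^k=(X,Y)$, with $\mu_k=X\bullet Y/n$:*

1. *Select $\sigma_k,\tau_k\in[0,1]$ and put $W=X^{1/2}(X^{1/2}YX^{1/2})^{-\tau_k}X^{1/2}$.*
2. *Find $(\Delta X,\Delta Y)\in\mathcal L\times\mathcal L^\perp$ such that*
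$$(X\Delta Y+\Delta X\,Y+XY-\sigma_k\mu_kI)\,W\ \text{ is skew-symmetric}. \tag{1.4}$$
3. *Select $\alpha_k\in(0,1]$ such that $Z^{k+1}=Z^k+\alpha_k(\Delta X,\Delta Y)$ is positive definite.*

The value $\tau_k=1/2$ gives the Nesterov–Todd direction [14]. The values $1$ and $0$ give the HKM direction and its dual. All these directions belong to the commutative class of Monteiro and Zhang [12], so (1.4) has a unique solution. Taking traces shows that

$$\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\mu_k\le\mu_k. \tag{1.5}$$

The algorithm commutes with every change of variables $(X,Y)\mapsto(DXD^T,\rho D^{-T}YD^{-1})$, where $D$ is invertible with the given block pattern and $\rho>0$. We call a sequence generated by Algorithm 1 a *run*. We consider runs that stay in a wide neighborhood of the path, meaning that for some $\gamma\in(0,1)$

$$\lambda_{\min}(X^kY^k)\ge\gamma\mu_k\quad\text{for all }k. \tag{1.6}$$

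For linear programs, Zhang and Tapia [16] proved that a convergent run satisfying (1.6), with $\sigma_k$ and $\alpha_k$ bounded away from zero and $\mu_k\to0$, has the center as its limit. They expected that convergence to the center would have to be paid for with the loss of fast convergence. Gonzaga and Tapia [6] later proved that the Mizuno–Todd–Ye algorithm [9], whose gap converges quadratically, does converge to the center; see also Bonnans and Gonzaga [4].

Without strict complementarity, Monteiro and Wright [11] showed that standard Newton-type methods for monotone linear complementarity problems cannot be Q-superlinear. Their obstruction does not depend on the limit, and it permits linear convergence. For semidefinite programs, Basu and Mohammad-Nezhad [3] bounded the ramification of the central path. Mohammad-Nezhad, Sampourmahani and Terlaky [10] used ramification to obtain superlinear convergence of the gap by higher-order steps, under a regularity condition. These results do not say whether the iterates of Algorithm 1 reach the center.

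In Section 2 we prove that the price anticipated in [16] is real in semidefinite programming, and that it includes linear convergence. On one small program with $Z^*=Z^c$, any $N$ steps that satisfy (1.6) and reduce the gap by a certain constant factor must visit a point at distance at least $cN^{-4}$ from the center. The usual short-step, long-step and predictor-corrector methods with these directions therefore fail to converge to the center. In Section 3 we show that the exponent four is exact and that the theorem of [16] fails for semidefinite programs. We then give a different path, along which the center is reached R-linearly.

## 2 Main Result

Our example has three blocks of order two and four scalar blocks, so $n=10$:

$$\begin{aligned}&\text{minimize } 2t\quad\text{subject to}\quad u_1+u_2+u_3=3,\quad X=\operatorname{diag}(X_1,X_2,X_3,s,s,r,r)\succeq0,\\
&X_1=\begin{pmatrix}u_1&z\\z&t\end{pmatrix},\qquad X_2=\begin{pmatrix}u_2&s\\s&z\end{pmatrix},\qquad X_3=\begin{pmatrix}u_3&r\\r&t\end{pmatrix}.\end{aligned} \tag{2.1}$$

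The nesting of square roots in $X_1$ and $X_2$ is a familiar device; see Sturm [15]. The dual matrices are $Y=\operatorname{diag}(Y_1,Y_2,Y_3,y_1,y_2,y_3,y_4)$ with

$$Y_i=\begin{pmatrix}p&-q_i\\-q_i&v_i\end{pmatrix},\quad v_1+v_3=2,\quad v_2=2q_1,\quad y_1+y_2=2q_2,\quad y_3+y_4=2q_3.$$

The gap is $10\mu=3p+2t$. On $\mathcal S$ every variable vanishes except $u_1,u_2,u_3,v_1,v_3$, and at the center these five equal one. Hence

$$\omega(Z):=\max\{|u_1-1|,|u_2-1|,|u_3-1|,|v_1-1|,|v_3-1|\}\le\|Z-Z^c\|.$$

Multiplying out $XY$ confirms that the central path is given by $\omega=0$ and

$$p=t=2\mu,\quad z=r=q_1=q_3=y_3=y_4=\mu^{1/2},\quad s=(\mu/4)^{1/4},\quad q_2=y_1=y_2=\mu/s.$$

In particular $Z^*=Z^c$.

Each variable is proportional to some power $\mu^a$ along the path. Let $T_\rho$ be the map that multiplies that variable by $\rho^a$. It preserves $\mathcal A$ and has the form $(DXD,\rho D^{-1}YD^{-1})$ with $D$ diagonal. So it takes runs to runs, multiplies $\mu$ by $\rho$, and preserves $\omega$ and (1.6).

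The idea of the proof is as follows. Keeping $\omega$ small forces the unsymmetrized Newton equation to hold almost exactly. Under that equation an off-center block of order two can move only along a straight line. The second-order error of Newton's method keeps the second block off center, whereas the path it must follow is curved.

In this section $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\gamma$. For a single step we omit the index $k$ and write $a^+=a+\delta a$ for the new value of a quantity $a$. Put

$$[a,b]=a\,\delta b+b\,\delta a+\alpha ab,\qquad \nu=\alpha\sigma\mu,\qquad E=X\,\delta Y+\delta X\,Y+\alpha XY-\nu I.$$

By (1.4), $EW$ is skew-symmetric. The scalar blocks of $E$ therefore vanish, and averaging them in pairs gives

$$[s,q_2]=[r,q_3]=\nu. \tag{2.2}$$

For plane vectors we write $(a,b)\wedge(a',b')=ab'-ba'$.

Given $B>1$ and an index $i$, let $i'$ be the first index with $\mu_{i'}\le\mu_i/B$, and let $i''$ be the first with $\mu_{i''}\le\mu_{i'}/B$. We call $[i,i'']$ a *stage*.

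**Lemma 2.1** *There are constants $c_0\in(0,1)$ and $B>1$, depending only on $\gamma$, such that the following holds with $\Lambda=(B/c_0)^{12}$ for every run on (2.1) satisfying (1.6).*

*(a) $\mu_{k+1}\ge c_0\mu_k$.*

*(b) While $\mu\in[1/\Lambda,1]$, all the variables and all entries of $X_i$ and $Y_i^{-1}$ lie in $[c,C]$.*

*(c) Over a stage on which $\mu\in[1/\Lambda,1]$, the variable $z$ falls by at least $c$. For $P=(t,z)$ or $P=(z,s)$ and any unit vector $e$, the oscillation of $e\wedge P_k$ over the stage is at least $c$.*

**Proof:** The feasible pairs with $\mu=1$ that satisfy (1.6) form a compact set of positive definite pairs. Every variable is positive on this set, being a diagonal entry or a positive combination of diagonal entries. Applying $T_\mu$, we see that at each iterate every variable is within a constant factor of its value at $Z(\mu_k)$. The same holds for $\det Y_i$. This gives (b), once $\Lambda$ is fixed.

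By (2.2), $r^+/r+q_3^+/q_3\ge2-\alpha\ge1$. The left side is at most $C(\mu^+/\mu)^{1/2}$, which proves (a).

Both choices of $P=(a,b)$ satisfy $c\sqrt a\le b\le C\sqrt a$, with constants independent of $B$. For large $B$, both coordinates are at least halved from $i$ to $i'$, and again from $i'$ to $i''$. The chord $P_iP_{i'}$ then has slope at most $2C/\sqrt{a_i}$, and the chord $P_{i'}P_{i''}$ has slope at least $c/(2\sqrt{a_{i'}})$. Fix $B$ so large that the second bound is at least twice the first. For $\mu\in[1/\Lambda,1]$ the triangle $P_iP_{i'}P_{i''}$ has area bounded below and diameter bounded above. Its width in every direction is therefore bounded below, which proves (c). □

The next four lemmas are proved under the following hypothesis, which will turn out to be contradictory.

**(H)** A run on (2.1) satisfies (1.6), starts with $\mu_0=1$, and consists of six consecutive stages with at most $N$ steps in all. Moreover $\omega(Z^k)\le\xi^4$ throughout, where $\xi>0$ and $N\xi\le1$ is below a sufficiently small constant.

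By Lemma 2.1(a), $\mu\in[1/\Lambda,1]$ during such a run.

**Lemma 2.2** *Assume (H). Write the first or the second pair of blocks as $\left(\begin{smallmatrix}u&b\\b&a\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}p&-q\\-q&v\end{smallmatrix}\right)$, and put $P=(a,b)$, $V=(av-p,\ bv-q)$. At every step,*

$$V^+=(1-\alpha)V+\delta v\,\delta P+O(\xi^4), \tag{2.3}$$

$$V\wedge\delta P=O(\xi^4),\qquad V^+\wedge\delta P=O(\xi^4), \tag{2.4}$$

$$\delta p+\alpha p=2\nu+O(\xi^4). \tag{2.5}$$

**Proof:** Let $E_i$ and $W_i$ be the blocks of order two of $E$ and $W$. A secant of the function $x^\tau$ through two positive abscissae has nonnegative slope and intercept. Hence $W_i$ is a nonnegative combination of $X_i$ and $Y_i^{-1}$. By Lemma 2.1(b), its entries are positive and mutually comparable.

Since $E_iW_i$ is skew-symmetric, $E_i$ is a multiple of $W_i\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Its diagonal therefore has the form $(\kappa_i,-\kappa_i)$, and $\|E_i\|\le C|\kappa_i|$.

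The diagonal entries of $E_i+\nu I$ are $[u,p]-[b,q]$ and $[a,v]-[b,q]$. Using (2.2) and $v_2=2q_1$, we obtain

$$\begin{aligned}
[u_3,p]&=2\nu+\kappa_3, & [t,v_3]&=2\nu-\kappa_3,\\
[u_2,p]&=2\nu+\kappa_2, & 2[z,q_1]&=2\nu-\kappa_2,\\
[u_1,p]&=2\nu-\tfrac12\kappa_2+\kappa_1,\qquad & [t,v_1]&=2\nu-\tfrac12\kappa_2-\kappa_1.
\end{aligned}$$

By (H), each $[u_i,p]$ equals $\delta p+\alpha p+O(\xi^4)$, and both $[t,v_1]$ and $[t,v_3]$ equal $\delta t+\alpha t+O(\xi^4)$. Comparing the sums of the first and third rows gives $\kappa_2=O(\xi^4)$. The left column then gives $\kappa_3,\kappa_1=O(\xi^4)$ and (2.5). Thus $E=O(\xi^4)$.

It follows that $[a,v]-[u,p]$ and $[b,v]-[u,q]$ are $O(\xi^4)$. Since $u-1$ and $\delta u$ are $O(\xi^4)$, this is (2.3).

Finally,

$$\delta X_iY_iX_i=E_iX_i+\nu X_i-X_i\,\delta Y_iX_i-\alpha X_iY_iX_i$$

is symmetric up to $O(\xi^4)$. Its two off-diagonal entries differ by

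$$(bp-aq)\,\delta u+(av-up)\,\delta b-(bv-uq)\,\delta a.$$

This proves the first part of (2.4). The second part follows from the first and (2.3). □

From now on, except where the first block is named, $v=v_2$, $q=q_2$, and $P=(z,s)$ and $V=(\epsilon,\phi)$ refer to the second block. Define

$$\epsilon=zv-p,\qquad \phi=sv-q,\qquad \psi=2sq-p,\qquad \eta=|\epsilon|+|\phi|+|\psi|,\qquad h=2s^2-z.$$

All five vanish on the central path. The identity $vh=\psi+2s\phi-\epsilon$ gives $|h|\le C\eta$.

We extend the run to real times by linear interpolation of $Z^k$, and we evaluate these five quantities at the interpolated pairs. Let $\ell(i,j)$ denote the total variation of $z$ on $[i,j]$. Equations (2.2), (2.3) and (2.5) can be written as

$$\begin{aligned}
z\,\delta v+v\,\delta z-\delta p&=-\alpha\epsilon+O(\xi^4),\\
s\,\delta v+v\,\delta s-\delta q&=-\alpha\phi+O(\xi^4),\\
2s\,\delta q+2q\,\delta s-\delta p&=-\alpha\psi+O(\xi^4).
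\end{aligned} \tag{2.6}$$

**Lemma 2.3** *Assume (H). After the first stage, every step satisfies*

$$\delta p\le C\xi^2,\qquad \delta v=2\,\delta z+O(\xi^2), \tag{2.7}$$

$$\epsilon^+\ge(1-\alpha)\epsilon+(\delta z)^2-C\xi^4. \tag{2.8}$$

*For an index $i$ at or after the end of the first stage and any real $j\ge i$ within the run,*

$$\eta_j\le C\big(\eta_i+\ell(i,j)^2+\lceil j-i\rceil\,\xi^4\big). \tag{2.9}$$

**Proof:** Consider the first block, and let $l$ be the last index of the first stage. As $\delta v_1=O(\xi^4)$, (2.3) reduces to $V^+=(1-\alpha)V+O(\xi^4)$. For each $k<l$ we thus have $V_l=\pi V_k+O(N\xi^4)$ with some $\pi\in[0,1]$. By (2.4), $V_l\wedge\delta P_k=O(N\xi^4)$.

Summing, the oscillation of $V_l\wedge P_k$ over the stage is $O(N^2\xi^4)=O(\xi^2)$. Lemma 2.1(c) gives $V_l=O(\xi^2)$, and the recurrence preserves this order at later indices. Hence $t-p$ and $z-q_1$ are $O(\xi^2)$, so that

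$$p=2\mu+O(\xi^2),\qquad v=2z+O(\xi^2).$$

Together with (1.5), this proves (2.7). Inequality (2.8) follows from (2.3) for the second block, because $\delta v\,\delta z\ge(\delta z)^2-C\xi^4$.

For $\lambda\in[0,1]$, (2.6) and (2.7) give

$$\eta_{k+\lambda}\le(1-\lambda\alpha)\eta_k+C\lambda^2\big((\delta z)^2+(\delta s)^2+(\delta q)^2\big)+C\xi^4. \tag{2.10}$$

Eliminate $\delta p$ and $\delta q$ from (2.6). The resulting coefficient of $\delta s$ is $2(sv+q)\ge c$, whence

$$|\delta s|+|\delta q|\le C(|\delta z|+\alpha\eta_k+\xi^2).$$

So for some constant $C_1$,

$$\eta_{k+\lambda}\le(1-\lambda\alpha)\eta_k+C_1(\lambda\alpha\eta_k)^2+C_1\big((\lambda\,\delta z)^2+\xi^4\big).$$

When $\eta_k\le1/C_1$, the first two terms sum to at most $\eta_k$. If $\eta_i+C_1\ell(i,j)^2+C_1\lceil j-i\rceil\xi^4\le1/C_1$, induction now gives (2.9). Otherwise (2.9) holds because $\eta$ is bounded. □

An index at or after the end of the first stage will be called *quiet* if $|\epsilon_k|\le\xi^2$. The next lemma says that between quiet indices the point $P$ moves almost along a line.

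**Lemma 2.4** *Assume (H). Let $i$ be at or after the end of the first stage, let $m=j-i\ge2$, and suppose that no index strictly between $i$ and $j$ is quiet. Let $d$ be the diameter of $\{P_i,\dots,P_j\}$. There are unit vectors $e_i,\dots,e_j$, with $e_k$ parallel to $V_k$ for $i<k<j$, such that*

$$|e_{k+1}-e_k|\le C\xi,\qquad |e_k\wedge\delta P_k|\le C\xi^2\qquad(i\le k<j), \tag{2.11}$$

$$|e_i\wedge(P_k-P_i)|\le Cm\xi(d+\xi)\qquad(i\le k\le j). \tag{2.12}$$

*Consequently each of the last five stages has a quiet index in its interior. From the first quiet index on,*

$$\delta z\le C\xi^2,\qquad \alpha|\epsilon|\le C(|\delta z|+\xi^2). \tag{2.13}$$

**Proof:** Consider a step with neither end quiet, so that $|V|,|V^+|\ge\xi^2$. By (2.7) and (2.8), $|\delta v|\le C(|V|^{1/2}+|V^+|^{1/2})$. By (2.3) and (2.4),

$$\frac{|V\wedge V^+|}{|V|\,|V^+|}\le\frac{C\xi^4(|\delta v|+|V|)}{|V|\,|V^+|}\le C\xi.$$

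Take $e_k=\pm V_k/|V_k|$ for $i<k<j$, with signs chosen so that consecutive vectors have nonnegative inner product. Set $e_i=e_{i+1}$ and $e_j=e_{j-1}$. This gives the first part of (2.11). The second part follows from (2.4), using $V^+$ when $k=i$.

By (2.11), $e_k\wedge(P_k-P_i)$ changes by at most $C\xi(d+\xi)$ in each step. Since $|e_k-e_i|\le Cm\xi$, we obtain (2.12).

If one of the last five stages had no quiet index in its interior, (2.12) would bound the oscillation of $e_i\wedge P_k$ over it by $CN\xi$. For small $N\xi$ this contradicts Lemma 2.1(c).

From the first quiet index on, (2.8) gives $\epsilon\ge-\xi^2-CN\xi^4\ge-C\xi^2$. The first line of (2.6), together with (2.7), gives $(2z+v)\delta z+\alpha\epsilon\le C\xi^2$. These two inequalities imply (2.13). □

An interval $[i,j]$ between consecutive quiet indices will be called an *excursion*. Given $K\ge1$, it is *long* if $\ell(i,j)\ge K(j-i)\xi$, and *short* otherwise. The constants $c$ and $C$ will not depend on $K$.

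**Lemma 2.5** *Assume (H), and let $K$ be sufficiently large in terms of $\gamma$. Every long excursion $[i,j]$ satisfies*

$$\ell(i,j)^2\le C\eta_i,\qquad \eta_j\le C\eta_i/K^2.$$

**Proof:** Write $m=j-i$, $\ell=\ell(i,j)$ and $\Gamma=1+\eta_i/\ell$, so that $m\xi\le\ell/K$. By (2.13), the number $L=z_i-z_j$ lies in $[\ell/2,\ell]$. In particular $\ell\le\Gamma\ell\le C$.

*Step 1: the weights.* Let $\pi_k=\prod_{l=k+1}^{j-1}(1-\alpha_l)$, which is nondecreasing in $k$. Iterating (2.8) between the two quiet indices gives

$$\sum_{k=i}^{j-1}\pi_k(\delta z_k)^2\le C\xi^2. \tag{2.14}$$

The left side is at least $\pi_i\ell^2/m$, so $\pi_i\le C/K^2$. As $\pi_{j-1}=1$, we have $m\ge2$, and Lemma 2.4 applies.

*Step 2: the direction of motion.* By (2.9), $|h|\le C(\eta_i+\ell^2)$ on the excursion. Since $2s^2=z+h$, the diameter $d$ is at most $C\Gamma\ell$. Thus (2.12) becomes

$$|e_i\wedge(P_k-P_i)|\le C\Gamma\ell^2/K. \tag{2.15}$$

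Write $e_i=(e',e'')$. Taking $k=j$ gives $|e''|L\le C|e'|\Gamma\ell+C\ell/K$. Because $|e'|+|e''|\ge1$, it follows that $|e'|\ge c/\Gamma$.

Also $|e_k-e_i|\le C\ell/K\le C/(K\Gamma)$. So the first coordinate of every $e_k$ has absolute value at least $c/\Gamma$. For $i<k<j$ we conclude that

$$|\delta s_k|\le C\Gamma(|\delta z_k|+\xi^2),\qquad |\phi_k|\le C\Gamma|\epsilon_k|.$$

The second line of (2.6), with (2.7) and (2.13), now gives $|\delta q_k|\le C\Gamma(|\delta z_k|+\xi^2)$ as well.

*Step 3: the final residual.* For $i<k<j$, (2.10) yields

$$\eta_{k+1}\le(1-\alpha_k)\eta_k+C\Gamma^2\big((\delta z_k)^2+\xi^4\big).$$

By (2.9), $\eta_{i+1}\le C(\eta_i+(\delta z_i)^2+\xi^4)$. Iterating and using (2.14), we get

$$\eta_j\le C\pi_i\eta_i+C\Gamma^2\xi^2\le C(\eta_i/K^2+\xi^2). \tag{2.16}$$

The last inequality uses $\xi/\ell\le1/K$ and $\eta_i\le C$.

*Step 4: the length.* Put $F=\eta_i+\ell^2/K$. We claim that $\ell^2\le CF$. We may assume $F\le L^2$, and then $\Gamma\le C$. By (2.15) and Step 2, the whole interpolated excursion satisfies

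$$s=s_i-\zeta(z_i-z)+O(F),\qquad \zeta=e''/e'=O(1).$$

Hence at any of its points with $z=z_i-x$,

$$h=(1-4\zeta s_i)x+2\zeta^2x^2+O(F). \tag{2.17}$$

Consider the first time at which $x=\sqrt F$. By (2.13), the variation of $z$ up to that time is at most $\sqrt F+Cm\xi^2\le C\sqrt F$. So (2.9) gives $|h|\le CF$ there, and (2.17) implies

$$|1-4\zeta s_i|\le C\sqrt F.$$

At the end of the excursion $x=L$, and $|h|\le CF$ by (2.16). Therefore $\zeta^2L\le C\sqrt F$.

If $|1-4\zeta s_i|\ge1/2$, then $\sqrt F\ge c\ge cL/C$. Otherwise $\zeta\ge c$, and $L\le C\sqrt F$. This proves the claim.

For large $K$ the claim gives $\ell^2\le C\eta_i$. Then $\xi^2\le\ell^2/K^2\le C\eta_i/K^2$, and (2.16) gives the second assertion. □

We can now prove the lower bound.

**Theorem 2.1** *Let $\gamma\in(0,1)$. There are constants $\Lambda>1$ and $c>0$, depending only on $\gamma$, with the following property. Let $\{Z^k\}$ be any run on (2.1) that satisfies (1.6), with any starting point and any choice of $\sigma_k$, $\tau_k$ and $\alpha_k$. Then:*

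*(i) If $\mu_{k+N}\le\mu_k/\Lambda$, then $\max_{k\le l\le k+N}\omega(Z^l)\ge cN^{-4}$.*

*(ii) With $\theta=\limsup_k k^{-1}\ln(\mu_0/\mu_k)$,*
$$\limsup_{k\to\infty}\|Z^k-Z^c\|\ge c\,\theta^4.$$
*In particular, $Z^k\to Z^c$ implies $\mu_k^{1/k}\to1$.*

*(iii) $\limsup_{k\to\infty}k^4\|Z^k-Z^c\|\ge c$.*

**Proof:** Take $\Lambda$ from Lemma 2.1. After shifting the index and applying $T_\rho$, we may assume in (i) that $k=0$ and $\mu_0=1$. The first $N$ steps contain six stages. It suffices to show that (H) is impossible when $N\xi$ is below a constant depending only on $\gamma$.

Assume (H). By Lemma 2.4, the excursions cover the third, fourth and fifth stages. The short excursions contribute at most $KN\xi$ to the variation of $z$.

List the long excursions in order as $[i_l,j_l]$, $l=1,2,\dots$, and put $x_l=\sqrt{\eta_{i_l}}$. Only short excursions lie between $j_l$ and $i_{l+1}$. So (2.9) and Lemma 2.5 give

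$$x_{l+1}\le \frac CK\,x_l+CK(i_{l+1}-j_l)\,\xi.$$

Since $x_1\le C$, for large $K$ we obtain $\sum_{l\ge2}x_l\le C/K+CKN\xi$. By Lemma 2.5, all excursions other than the first long one together contribute at most

$$C/K+CKN\xi \tag{2.18}$$

to the variation of $z$.

The fourth stage has a quiet index in its interior. Hence the first long excursion, if there is one, misses either the third stage or the fifth. Over that stage $z$ falls by at least $c$. Choosing first $K$ large and then $N\xi$ small makes (2.18) less than $c$. This contradiction proves (i).

Parts (ii) and (iii) are immediate unless $\mu_k\to0$, because $\mu_k\le\|Z^k-Z^c\|$. So let $\mu_k\to0$. Put $n_0=0$, and let $n_{j+1}$ be the first index at which $\mu\le\mu_{n_j}/\Lambda$. With $\Lambda'=\Lambda/c_0$, Lemma 2.1(a) gives

$$\mu_{n_j}\ge\mu_0(\Lambda')^{-j}. \tag{2.19}$$

Suppose that $\|Z^k-Z^c\|\le\Omega$ for all large $k$. By (i), $n_{j+1}-n_j\ge(c/\Omega)^{1/4}$ for large $j$. Then (2.19) gives $\theta\le(\Omega/c)^{1/4}\ln\Lambda'$, which proves (ii).

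Suppose that $\|Z^k-Z^c\|\le\Omega k^{-4}$ for all large $k$. By (i), $n_{j+1}\ge(c/\Omega)^{1/4}n_j$ for large $j$. Hence $\mu_{n_j}\le\Omega n_j^{-4}$ is at most a multiple of $(\Omega/c)^j$. Comparison with (2.19) gives $\Omega\ge c/\Lambda'$, which proves (iii). □

## 3 Attaining the Center

We return to a general strictly feasible program, and constants may now depend on its data. We first show that the exponent in Theorem 2.1 cannot be improved. The method is the predictor-corrector scheme of [9], with prescribed predictor steps.

**Theorem 3.1** *For every strictly feasible program and every $\gamma\in(0,1)$ there is a run satisfying (1.6) with $\|Z^k-Z^*\|=O(k^{-4})$. For every sufficiently small $\theta>0$ there is also a run satisfying (1.6) that multiplies the gap by $1-\theta$ every two steps and has $\limsup_k\|Z^k-Z^*\|=O(\theta^4)$.*

**Proof:** Let $\|D\|_\mu=\|Z(\mu)^{-1/2}DZ(\mu)^{-1/2}\|$. A change of variables takes $Z(\mu)$ to $(I,I)$ and this norm to the Frobenius norm. At $(I,I)$ the system (1.4) is the nonsingular system $\Delta X+\Delta Y=(\sigma-1)I$. The transformed subspace $\mathcal L$ ranges over a compact Grassmannian. Thus, near $(I,I)$, the search direction and the central path are smooth, with bounds independent of $\mu$.

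Let an iterate with gap $n\mu$ lie at a small distance $d$ from $Z(\mu)$ in $\|\cdot\|_\mu$. We consider two kinds of step.

For a corrector step, $\sigma=\alpha=1$. Write the normalized iterate as $(I+\Xi,I+\Upsilon)$. Equation (1.4) gives

$$(\Xi+\Delta X)+(\Upsilon+\Delta Y)=O(d^2).$$

The two summands are orthogonal, so the new distance is $O(d^2)$.

For a predictor step, $\sigma=0$ and $\alpha=\theta$. The direction equals $-\mu Z'(\mu)$ when $d=0$. Hence the new point is

$$Z(\mu)-\theta\mu Z'(\mu)+O(d)=Z((1-\theta)\mu)+O(d+\theta^2), \tag{3.1}$$

with errors measured in $\|\cdot\|_\mu$. For small $\theta$ this norm is uniformly equivalent to $\|\cdot\|_{(1-\theta)\mu}$.

Start on the path and alternate the two steps, using the predictor length $\theta_j$ in cycle $j$. The distances at the beginnings of the cycles satisfy $d_{j+1}\le C_2(d_j+\theta_j^2)^2$. Suppose that $\theta_{j+1}\ge\theta_j/2$ and that all $\theta_j$ are at most a small constant $\bar\theta$. Induction then gives $d_j\le64C_2\theta_j^4$, and (1.6) holds.

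The path is bounded and has a convergent Puiseux expansion at $\mu=0$; see [3]. So for some $a>0$,

$$\|Z(\mu)-Z^*\|+\mu\|Z'(\mu)\|=O(\mu^a),\qquad \|D\|\le C\|D\|_\mu.$$

By the first expression in (3.1), the starting point and the predicted point of cycle $j$ are both within $O(\theta_j^4+\mu^a)$ of $Z^*$, where $n\mu$ is the gap at the start of the cycle. The choice $\theta_j=\min\{\bar\theta,4/(aj)\}$ makes this $O(j^{-4})$. The choice $\theta_j=\theta$ gives the second assertion. □

The same local estimate shows that the theorem of Zhang and Tapia has no counterpart for (2.1), even with full steps in a narrow neighborhood.

**Corollary 3.1** *Fix $\gamma\in(0,1)$ and $\tau\in[0,1]$, and apply Algorithm 1 to (2.1) with $\tau_k=\tau$, $\alpha_k=1$ and $Z^0=Z(1)$. For each constant $\sigma<1$ sufficiently close to one, the run satisfies (1.6) and converges to a solution $Z_\sigma\ne Z^c$. Moreover $Z_\sigma\to Z^c$ as $\sigma\to1$. Some run in which $\sigma_k$ takes only two such values satisfies (1.6) and does not converge.*

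**Proof:** Let $\Phi_\sigma$ be one step followed by $T_{1/\sigma}$. It maps a neighborhood of $Z(1)$ in the slice $\{Z\in\mathcal A:\mu=1\}$ into that slice, and it is smooth jointly in the point and in $\sigma$. By the corrector estimate, $\Phi_1$ fixes $Z(1)$ and has zero derivative there.

For $\sigma$ near one, $\Phi_\sigma$ is therefore a contraction of a fixed small ball about $Z(1)$, on which (1.6) holds. Its fixed point tends to $Z(1)$ as $\sigma\to1$. The rescaled iterates converge to this fixed point, so the iterates converge to the solution $Z_\sigma$ that has the same $u_1,u_2,u_3,v_1,v_3$. This limit is the same for every start in the ball. By Theorem 2.1(ii), $Z_\sigma\neq Z^c$.

It follows that two values of $\sigma$ can be chosen with different limits. Alternating between them over sufficiently long stretches makes both limits cluster points of one run. □

We now leave Algorithm 1 and change the path. We add the redundant constraint $Z+w^{-1}I\succeq0$ with a growing weight $w$. Heavily weighted redundant constraints were used to bend central paths by Deza, Nematollahi and Terlaky [5]. Selecting a solution by a vanishing secondary objective is the viscosity principle; see Attouch [2]. Our concern is to do this without slowing down the path following.

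Let $\chi\in(0,1/2]$ be such that

$$\operatorname{dist}(Z,\mathcal S)=O(g(Z)^\chi)\quad\text{for feasible } Z \text{ with bounded gap}. \tag{3.2}$$

By Sturm's error bound [15], applied to the primal and dual solution sets, $\chi=2^{-n}$ always qualifies. For $0<\beta\le1$ put $w=\beta^{-\chi/5}$, and define on the strictly feasible set

$$f_\beta(Z)=\frac{g(Z)}{\beta}-\ln\det Z-w\ln\det(Z+w^{-1}I).$$

This function is standard self-concordant, because $w\ge1$, and it has a unique minimizer $\bar Z(\beta)$. Let $|\cdot|_\beta$ be the norm defined by its Hessian at $\bar Z(\beta)$.

**Lemma 3.1** *As $\beta\to0$,*

$$\|\bar Z(\beta)-Z^c\|=O(w^{-1/2}),\qquad g(\bar Z(\beta))\le(2n+o(1))\beta,\qquad |\beta\bar Z'(\beta)|_\beta\le\sqrt{2n}+o(1).$$

**Proof:** Write $Z=\bar Z(\beta)$ and $G=(Z+w^{-1}I)^{-1}\preceq wI$, and let $g'$ be the linear part of $g$. For all $D\in\mathcal L\times\mathcal L^\perp$, optimality gives

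$$g'(D)/\beta=Z^{-1}\bullet D+wG\bullet D. \tag{3.3}$$

Taking $D=Z-S$ with $S\in\mathcal S$, we get

$$g(Z)/\beta+Z^{-1}\bullet S=2n+wG\bullet(Z-S). \tag{3.4}$$

Hence $g(Z)\le4nw\beta$. By (3.2), the nearest point $\hat Z\in\mathcal S$ satisfies $\|Z-\hat Z\|=O(w^{-4})$.

Let $S_w$ maximize $\Psi(S)=\ln\det(S+w^{-1}I)$ over $\mathcal S$. On $\mathcal S$ this function differs by a constant from $\ln\det(S|_{\mathcal R}+w^{-1}I)$. The implicit function theorem therefore gives $S_w=Z^c+O(1/w)$.

On bounded sets of positive semidefinite matrices, $\Psi$ is uniformly strongly concave and has Lipschitz constant $O(w)$. Consequently

$$G\bullet(Z-S_w)\le\Psi(Z)-\Psi(S_w)\le-c\|\hat Z-S_w\|^2+O(w^{-3}).$$

Inserting this in (3.4) gives

$$g(Z)/\beta+Z^{-1}\bullet S_w+cw\|\hat Z-S_w\|^2\le2n+o(1).$$

This proves the first two assertions. It also shows that $Z^{-1}\bullet Z^c=O(1)$, since $Z^c\preceq2S_w$ for large $w$.

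Differentiating (3.3) shows that $|\beta\bar Z'(\beta)|_\beta$ is the supremum of

$$g'(D)/\beta-\tfrac{\chi}{5}\big(wG\bullet D+G^2\bullet D\big) \tag{3.5}$$

over $D\in\mathcal L\times\mathcal L^\perp$ with $|D|_\beta\le1$. For such $D$ we have $\|D\|=O(w^{-1/2})$ and $|Z^{-1}\bullet D|\le\sqrt{2n}$. Both $Z+D$ and $Z-D$ are feasible, so $g(Z+D)\le2g(Z)$.

By (3.2), $D=D_0+O(w^{-4})$ with $D_0\in\mathcal S-\mathcal S$. Then $g'(D_0)=0$ and $\pm D_0\preceq O(w^{-1/2})Z^c$, whence $Z^{-1}\bullet D_0=o(1)$. Applying (3.3) to $D-D_0$ gives

$$g'(D)/\beta=Z^{-1}\bullet D+o(1).$$

Comparison with (3.3) for $D$ shows that $wG\bullet D=o(1)$.

Finally, $\hat Z\to Z^c$ within $\mathcal S$, so $Z^c\preceq C\hat Z^2$ for small $\beta$. Also $G\hat Z=GZ+O(w^{-3})=O(1)$. Therefore $G^2\bullet Z^c=O(1)$, and $G^2\bullet D=o(1)$. These estimates are uniform in $D$, and they bound (3.5) by $\sqrt{2n}+o(1)$. □

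**Theorem 3.2** *Consider any strictly feasible program, and let $\vartheta=10^{-3}$ and $\beta_k=\exp(-\vartheta k/\sqrt n)$. Starting from any strictly feasible pair, for $k=0,1,\dots$ apply damped Newton steps to $f_{\beta_k}$ until the Newton decrement is at most $\vartheta$, and call the result $Z^k$. Each pass is finite. For all sufficiently large $k$, pass $k$ takes at most one Newton step, and*

$$g(Z^k)\le5n\beta_k,\qquad \|Z^k-Z^c\|=O(\beta_k^{\chi/10}).$$

**Proof:** We use two standard facts about a standard self-concordant function with a minimizer [13, Chapter 5].

- Damped Newton steps drive the decrement $\lambda$ to zero, and they satisfy $\lambda^+\le2\lambda^2$.
- If either $\lambda$ or the distance to the minimizer, in the local norm there, is at most $1/10$, then each is at most twice the other.

Thus the passes are finite, and $|Z^k-\bar Z(\beta_k)|_{\beta_k}\le2\vartheta$. It follows that

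$$g(Z^k)\le2g(\bar Z(\beta_k)),\qquad \|Z^k-\bar Z(\beta_k)\|=O(w^{-1/2}).$$

Lemma 3.1 now gives both estimates.

For fixed $D\neq0$, self-concordance and $G^2\preceq wG$ give

$$\Big|\beta\frac{d}{d\beta}\ln|D|_\beta\Big|\le|\beta\bar Z'(\beta)|_\beta+\frac{3\chi}{10}.$$

For large $k$, Lemma 3.1 therefore shows that the norms for $\beta\in[\beta_{k+1},\beta_k]$ agree within a factor of two, and that this arc of the path has length at most $2\vartheta$. Hence $Z^k$ is within $8\vartheta$ of $\bar Z(\beta_{k+1})$ in the new norm, and its decrement is at most $16\vartheta$. One step reduces the decrement to at most $512\vartheta^2\le\vartheta$. □

## 4 Concluding Remarks

Among strictly feasible programs whose central path ends at the center, Theorems 2.1 and 3.1 determine the best worst-case order at which Algorithm 1 can converge to that center under (1.6). It is $k^{-4}$. In linear programming the same algorithm can converge to the center with a quadratically convergent gap [6]. Since positive semidefinite blocks of order two are three-dimensional Lorentz cones, the lower bound already holds in second-order cone programming.

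The lower bound concerns the whole iteration sequence, with every Newton step counted. It does not prevent a subsequence from converging faster, and repeated centering at a final value of $\mu$ still gives an accurate approximation of $Z^*$. Such centering does not give the center when $Z^*\ne Z^c$. Theorem 3.2 covers that case too. It is an asymptotic statement: we have not bounded the work done before single Newton steps suffice, and the exponent $\chi$ can be exponentially small in $n$.

Our lower bound uses (1.6), and it does not cover the direction of Alizadeh, Haeberly and Overton [1]. That direction corresponds to $W=I$. The numbers $\kappa_i$ in Lemma 2.2 then vanish identically and give no information about $E$. Whether this direction must pay a similar price on some other program remains open.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

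[2] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.*, 6:769–806, 1996.

[3] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

[4] J. F. Bonnans and C. C. Gonzaga. Convergence of interior point algorithms for the monotone linear complementarity problem. *Math. Oper. Res.*, 21:1–25, 1996.

[5] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Prog.*, 113:1–14, 2008.

[6] C. C. Gonzaga and R. A. Tapia. On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM J. Optim.*, 7:47–65, 1997.

[7] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[8] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, 8:59–81, 1998.

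[9] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18:964–981, 1993.

[10] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[11] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

[12] R. D. C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Prog.*, 81:281–299, 1998.

[13] Yu. Nesterov. *Lectures on Convex Optimization*, second edition. Springer, 2018.

[14] Yu. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

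[15] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[16] Y. Zhang and R. A. Tapia. On the convergence of interior-point methods to the center of the solution set in linear programming. Technical Report TR91-30, Rice University, 1991.
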